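\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.}\ \ }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\Id{\mathrm{Id}}
\def\diag{\operatorname{diag}}
\def\artanh{\operatorname{artanh}}
\def\Im{\operatorname{Im}}
\def\eps{\varepsilon}

\title{Universal Perpetual Generation\\ in Skew-Symmetric Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which signals a Recurrent Neural Network (RNN) with skew-symmetric weights can generate forever, without any input. Linear networks, and tanh networks made of independent $2\times2$ blocks, produce only quasi-periodic signals. We prove that the generic tanh network is universal. For every odd $n\ge7$ there is an open dense set of skew-symmetric $n\times n$ matrices $A$ for which $\dot x=\tanh(gAx)$, with one fixed linear readout, reproduces every $1$-Lipschitz signal on $[0,\infty)$ with uniform error $O(1/g)$. Only the initial state depends on the signal, and the rate in the gain $g$ is optimal. For every $n\ge6$ the generic network has positive topological entropy and, with a polynomial readout, approximates all bounded Lipschitz signals of any dimension for all time. The proof finds a system of coupled pendula in the high-order resonances of the network, and shows that its symbolic dynamics survives every small time-periodic Hamiltonian perturbation.
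\end{abstract}

\section{Introduction}
Skew-symmetric weights are a standard way to keep the state of a recurrent model from decaying or exploding \cite{haber,chang}. Casoni et al.\ \cite{casoni} proposed them as a basis for \emph{perpetual generation}, the autonomous production of a non-trivial signal of infinite length. They proved that tanh networks oscillate forever when the weight matrix is made of skew-symmetric $2\times2$ blocks, and they observed richer spectra in simulations of larger networks. This leaves the main question about such a generator open: \emph{which} signals can it produce? The classical approximation theorem for RNNs \cite{funahashi} does not answer it. That theorem concerns a finite time interval, and it builds a new network, with unconstrained weights, for every target.

\runin{Contributions} We answer the question for generic weights and any number $n\ge6$ of neurons. ($i$) A single generic skew-symmetric tanh network generates all Lipschitz signals, uniformly on the infinite time horizon, through the choice of its initial state. For odd $n$ a linear readout suffices. For all $n$, bounded signals are obtained with a polynomial readout. ($ii$) The generic network is chaotic, even at small amplitude, although the spectrum of its weight matrix is purely imaginary. ($iii$) As a tool, we prove that a Hamiltonian system with a transverse homoclinic orbit and a twist condition keeps a uniform symbolic dynamics under \emph{all} small time-periodic Hamiltonian perturbations. This removes the need to compute exponentially small quantities.

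\section{Free Dynamics and Generation}\label{sec:model}

\runin{Overview of earlier work} Approximation on infinite horizons is known for several classes of target systems, with a network adapted to the target \cite{bishop,sagodi}. Specially designed ReLU recurrences of fixed size approximate all continuous functions \cite{abadie,alltime}. Following Rubel \cite{rubel}, Bournez and Pouly \cite{bournez} constructed one polynomial ODE whose solutions approximate every continuous function for all time, with any prescribed error. These systems are built for the purpose, whereas our weights are generic.

Chaos in large networks with independent weights is predicted by mean-field theory \cite{scs}. Horseshoes have been found for particular skew-symmetric matrices in the related replicator equation \cite{alishah}. Classical theorems on generic chaos near an elliptic point, such as Zehnder's \cite{zehnder}, perturb Taylor coefficients of arbitrarily high order. Here the nonlinearity is fixed and only finitely many weights can vary.

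Several ideas in our proof come from the study of Arnold diffusion. We use the setting of Gelfreich and Turaev \cite{gt} and the scattering maps of \cite{dls}. Common invariant circles appear as obstacles to diffusion in \cite{moeckel,gt}, and the creation of hyperbolicity by transversality and twist appears in \cite{cresson}. Writing a message into a chaotic itinerary goes back to \cite{hayes}, and our rule for choosing the itinerary is that of delta modulation.

\runin{Modeling generation with RNNs} We study the input-free network of \cite{casoni}, with a scalar gain $g>0$:
\begin{equation}\label{eq:rnn}
\dot x(t)=\tanh\bigl(gAx(t)\bigr),\qquad x(t)\in\R^n,\qquad A^\top=-A .
\end{equation}
If $x(t)$ is a solution with gain $1$, then $x(gt)/g$ is a solution with gain $g$. For $g=1$ the pre-activation $v=Ax$ lies in the range $V$ of $A$ and satisfies
\begin{equation}\label{eq:v}
\dot v=A\tanh v=A\nabla H(v),\qquad H(v)=\sum_{i=1}^n\log\cosh v_i .
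\end{equation}
Thus $H$ is conserved and $v$ is bounded. This Hamiltonian structure is well known \cite{galimberti}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge6$ and $\delta>0$. There is an open dense set of real skew-symmetric $n\times n$ matrices $A$ with the following properties.
\begin{enumerate}
\item[(a)] If $n$ is odd, there are a row vector $C$ and a constant $L$ such that, for every $g>0$ and every $1$-Lipschitz $y^*\colon[0,\infty)\to\R$, some solution of Eq.~\eqref{eq:rnn} satisfies
\[ \sup_{t\ge0}|Cx(t)-y^*(t)|\le L/g. \]
\item[(b)] For every $m\ge1$ there are a constant $L_m$ and polynomial maps $\Pi_g\colon\R^n\to\R^m$ such that, for every $g>0$ and every $1$-Lipschitz $y^*\colon[0,\infty)\to[-1,1]^m$, some solution of Eq.~\eqref{eq:rnn} satisfies
\[ \sup_{t\ge0}|\Pi_g(x(t))-y^*(t)|\le L_m/\sqrt g. \]
\item[(c)] The flow of Eq.~\eqref{eq:v} on $V$ has positive topological entropy on a level of $H$ contained in $\{|v|<\delta\}$.
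\end{enumerate}
The solutions in (a) and (b) satisfy $|gAx(t)|<\delta$ for all $t$.
\end{theorem}

The proof is completed in Section~\ref{sec:gen}. Until then, $g=1$.

\runin{Hamiltonian coordinates} Let $d=\lfloor n/2\rfloor\ge3$ and $A_0=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$. A skew-symmetric matrix of maximal rank can be written as
\[ A(\omega,Q)=Q\diag(\omega_1A_0,\dots,\omega_dA_0)\,Q^\top,\qquad \omega_j>0,\quad Q\in O(n), \]
with a final zero on the diagonal if $n$ is odd. Let $Q_1,\dots,Q_n$ be the columns of $Q$. The vectors $U_j=(Q_{2j-1}-iQ_{2j})/\sqrt2$ satisfy $AU_j=i\omega_jU_j$. Put
\[ v=\sum_{j=1}^d\sqrt{\omega_j}\,(z_jU_j+\bar z_j\bar U_j),\qquad z_j=\sqrt{I_j}\,e^{i\vartheta_j}. \]
Eq.~\eqref{eq:v} becomes $\dot z_j=i\,\partial H/\partial\bar z_j$, so $(I,\vartheta)$ are canonical coordinates. The function $H=\omega\cdot I+O(|z|^4)$ is even in $z$. Throughout, the dot denotes the bilinear product, also for complex vectors, and $\mathbf e_j$ are the coordinate vectors. For odd $n$, the remaining coordinate of the state obeys
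\begin{equation}\label{eq:D}
\frac{d}{dt}(Q_n\cdot x)=D(v):=Q_n\cdot\tanh v .
\end{equation}
A multiple of $Q_n\cdot x$ will be the linear readout.

\section{Linear and Block-Diagonal RNNs}
The networks analyzed in \cite{casoni} are not universal, whatever their size.

\begin{proposition}
Consider $\dot x=Ax$ with $A$ skew-symmetric, or Eq.~\eqref{eq:rnn} with $A=A(\omega,\Id)$. Every continuous readout of every trajectory is at uniform distance at least $1/2$ from the signal $\min(t,1)$.
\end{proposition}
\begin{proof}
In suitable coordinates the trajectory is a tuple of periodic motions \cite{casoni}. Hence $x(t_k)\to x(0)$ for some $t_k\to\infty$, while the signal equals $0$ at time $0$ and $1$ at all late times.
\end{proof}

The block-diagonal case will nevertheless be our starting point, because a single block has an explicit complex solution.

\begin{proposition}\label{prop:block}
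The equation $i\zeta\,dv/d\zeta=A_0\tanh v$ has exactly one formal solution of the form $2\zeta(1,-i)+O(\zeta^2)$, namely
\[ v^\circ(\zeta)=\bigl(2\artanh\zeta,\ 2\artanh(-i\zeta)\bigr). \]
For odd $m$, the coefficients of $\zeta^m$ in $v^\circ$ and in $\tanh v^\circ$ are the vector $(1,(-i)^m)$ multiplied by $2/m$ and by $2(-1)^{(m-1)/2}$, respectively. The Jacobian of $\tanh$ along $v^\circ$ is
\[ \mathcal R=\diag(\varrho,1/\varrho),\qquad \varrho=\Bigl(\frac{1-\zeta^2}{1+\zeta^2}\Bigr)^2=1+\sum_{m\ge1}(-1)^m4m\,\zeta^{2m}. \]
\end{proposition}
\begin{proof}
Uniqueness holds because $im-A_0$ is invertible for $m\ge2$. The rest follows by substitution from $\tanh(2\artanh\zeta)=2\zeta/(1+\zeta^2)$.
\end{proof}

\section{Coupled Nonlinear RNNs}
We first prove the persistence theorem and verify its hypotheses for coupled pendula. We then find these pendula inside a dense set of networks.

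\subsection{Persistence of Symbolic Dynamics}
Let $K(J,\phi)$ be a real analytic Hamiltonian on $\R^{d-1}\times(\R/2\pi\Z)^{d-1}$. We make three assumptions on a level $K=-E_0$:
\begin{enumerate}
\item[(H1)] it contains a periodic orbit $\mathcal P$ that is hyperbolic within the level;
\item[(H2)] the period of the continuation of $\mathcal P$ has nonzero derivative with respect to the energy;
\item[(H3)] the stable and unstable manifolds of $\mathcal P$ meet transversally within the level along a homoclinic orbit $\mathcal Q$.
\end{enumerate}
We consider the level $\mathcal H=0$ of
\begin{equation}\label{eq:ext}
\mathcal H=E+K(J,\phi)+R(J,\phi,E,\theta),\qquad \theta\in\R/\Z,
\end{equation}
where $E$ is conjugate to $\theta$. For $R\ne0$, orbits may drift out of the range of $E$ in which the assumptions hold \cite{gt}. We show that enough orbits do not.

Fix a small neighborhood $\mathcal U$ of $\mathcal P$ and a small $\Delta>0$. A \emph{passage of length $k$} is an orbit segment whose $(J,\phi)$ component makes $k$ turns inside $\mathcal U$. A \emph{loop} is a segment that closely follows a fixed compact arc of $\mathcal Q$, outside of which $\mathcal Q$ lies in $\mathcal U$. Both start and end on a fixed local section transverse to $\mathcal P$. Norms of $R$ are taken on a fixed large compact set.

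\begin{theorem}\label{thm:persist}
Assume (H1)--(H3). There is $r_0$ such that, for every smooth $R$ that is small enough in $C^{r_0}$, there are an odd integer $b$ and constants $k_0,M$, depending on $R$, with the following property. To every sequence of integers $k_1,k_2,\ldots\ge k_0$ corresponds a forward orbit in $\{\mathcal H=0,\ |E-E_0|<\Delta\}$, made of consecutive \emph{stages}, such that:
\begin{enumerate}
\item[(i)] stage $i$ is an \emph{excursion} followed by a passage of length $k_i$, where the excursion lasts at most $M$ and consists of $b$ loops separated by passages;
\item[(ii)] if two sequences agree in their first $j$ entries, then for $i\le j+1$ the starting points of their $i$th stages are within $M2^{i-j}$, also when the angles are lifted to $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: classical facts.} Multiply $R$ by a function of $E$ equal to $1$ for $|E-E_0|\le\Delta$ and to $0$ for $|E-E_0|\ge2\Delta$, and work in the invariant region $|E-E_0|\le3\Delta$. We will check that our orbits never meet the modified part.

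For $R=0$, the periodic orbits meet the section in a normally hyperbolic annulus. The return map on this annulus is the twist $(\theta,E)\mapsto(\theta+T(E),E)$, where $T$ is the period. For small $R$ the annulus persists, together with its stable and unstable manifolds and their strong foliations, with any prescribed finite smoothness if $r_0$ is large \cite{hps}. Call it $\mathcal N$, and let $f$ be the return map on it. Straightening these objects gives coordinates $(u,s,c)$, with $|u|,|s|\le\rho$ and $c\in\mathcal N$. The local unstable and stable manifolds are $\{s=0\}$ and $\{u=0\}$, and their strong leaves are given by $c=\mathrm{const}$. Near $\partial\mathcal N$ we take $E$ as a component of $c$. On either manifold, the symplectic form is the pull-back of the area form of $\mathcal N$ under the projection along leaves \cite{dls}. We use the following facts, with constants uniform in small $R$.

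\smallskip
(F1) \emph{There are $\lambda<1<\alpha$ with $\alpha\lambda<1$ and $\|Df\|<\alpha$ such that the data $(s_0,c_0,u_k)$ determine a unique passage $(u_i,s_i,c_i)_{0\le i\le k}$ in the coordinate domain. As functions of the data, $u_0$, $s_k$ and $c_i-f^i(c_0)$ are $O(\lambda^k)$ in $C^1$.}

This is the Shilnikov--Deng estimate; compare \cite{schecter,gt}. We recall the reason. In our coordinates $s_{i+1}$ is a contracting matrix times $s_i$, $u_{i+1}$ is an expanding matrix times $u_i$, and $c_{i+1}-f(c_i)$ is bilinear in $(u_i,s_i)$, all with smooth coefficients. So $|u_i||s_i|=O(\lambda_0^k)$, where $\lambda_0<1$ is fixed and larger than the normal rates. The linearized boundary value problem is a contraction for the weights $\lambda_0^i$, $\alpha^i\lambda_0^{k-i}$, $\alpha^i$ on the variations of $s_i,u_i,c_i$. All the errors are then $O(k^2\alpha^{2k}\lambda_0^k)$. Since $f$ is close to a shear, $\alpha$ can be taken arbitrarily close to $1$ in a suitable norm.

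\smallskip
(F2) \emph{There is $\rho'>0$ such that the data $(s,c,\bar u)$, with $|s|,|\bar u|\le\rho'$, determine a unique loop from $(u,s,c)$ to $(\bar u,\bar s,\bar c)$. The functions $u,\bar s,\bar c$ of the data are bounded in $C^1$.}

Indeed, (H3) says that $\partial\bar u/\partial u$ is invertible.

\smallskip
(F3) \emph{There are $C^4$ coordinates $c=(\psi,r)$ and a closed set $\mathcal C$ such that $f(\psi,r)=(\psi+r,r)$ for $r\in\mathcal C$. As $R\to0$, the coordinates tend to $(\theta,T(E))$ and the measure of the complement of $\mathcal C$ tends to zero.}

This is the KAM theorem in P\"oschel's form \cite{poschel,shang}, which applies by (H2).

\smallskip
Put $\eta=\Delta/20$. For small $R$, the variation of $E$ is less than $\eta$ along every loop and along every passage, \emph{whatever its length}. This is clear for segments of bounded duration. Apart from a bounded number of initial and final turns, a long passage is close to an orbit of $f$ by (F1), and that orbit is trapped between nearby invariant circles by (F3). The same bound holds along forward orbits in $\{u=0\}$ and backward orbits in $\{s=0\}$. Fix an invariant circle $\gamma=\{r=r_\gamma\}$ on which $|E-E_0|<\eta$, with $r_\gamma$ a density point of $\mathcal C$.

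\smallskip
\emph{Step 2: words and scattering maps.} A \emph{disc} is the graph of a $C^1$ function $u\mapsto(s,c)$ on $|u|\le\rho$, with $|s|\le\rho'$ and slope below a small constant. By (F2) and the contraction principle, loops carry part of a disc onto a graph of bounded slope over $|\bar u|\le\rho'$. By (F1), passages of large length $k$ carry part of that graph onto a graph over $|u|\le\rho$ with $s=O(\lambda^k)$ and slope $O((\alpha\lambda)^k)$. This is again a disc. The inverse map, from the new disc into the old one, has Lipschitz constant $O(\lambda^k)$. Choose $k_0$ so that for $k\ge k_0$ this constant is at most $1/2$, and $E$ varies by less than $\eta$ on the image of the inverse map.

Start from the unstable leaf $W(c)$ of $c\in\mathcal N$. Each word $w=(k_1,\dots,k_j)$, with $j\ge0$ and entries at least $k_0$, produces a disc $W_w(c)$. Exactly one point of this disc starts a loop that ends with $\bar u=0$. Let $S_w(c)$ be the final coordinate $\bar c$ of that loop. The map $S_w$ is $C^1$, and it preserves the area form by the pull-back property in Step~1. It maps each boundary circle into itself, since $E$ is conserved there. Hence it is a covering of $\mathcal N$ and, by area, a diffeomorphism.

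Suppose that $S_w(\gamma)=\gamma$ and $c\in\gamma$. One point of $W_w(c)$ has a forward orbit that tends to $\gamma$, so $|E-E_0|<3\eta$ at that point. Going back through one passage and one loop shows that $E$ varies by less than $5\eta$ on $W_w(c)$. Thus $|E-E_0|<8\eta$ on $W_w(c)$. For the empty word this bound holds in any case. Two further letters, a final loop and the approach to $\mathcal N$ add less than $6\eta$. We obtain:

\smallskip
$(*)$ \emph{If $S_{w'}(\gamma)=\gamma$ for all proper prefixes $w'$ of $w$ of even length, then the orbits that start on $W(c)$, $c\in\gamma$, and follow $w$ satisfy $|E-E_0|<14\eta$ while doing so. The orbit that defines $S_w(c)$ satisfies this bound forever.}

\smallskip
\emph{Step 3: the case where $S_w(\gamma)=\gamma$ for all words of even length.} Fix $c\in\gamma$. For an infinite sequence, the preimages in $W(c)$ of the discs of its prefixes are nested and shrink to a point. The orbit of this point avoids the modified region by $(*)$. It satisfies (i) with $b=1$, and (ii) follows from the contraction of the inverse maps.

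\smallskip
\emph{Step 4: the remaining case.} Let $w$ be a shortest word of even length for which $S=S_w$ does not preserve $\gamma$, and let $b$ be its length plus one. Since $S$ preserves area, both $S(\gamma)$ and $S^{-1}(\gamma)$ have points on both sides of $\gamma$. So the two functions $r\circ S^{\pm1}|_\gamma$ take all values near $r_\gamma$. By Sard's theorem they have a common regular value that is a density point of $\mathcal C$, as close to $r_\gamma$ as we like. Let $\gamma'$ be the corresponding circle. Then $S(\gamma)$ crosses $\gamma'$ transversally, and $S(\gamma')$ crosses $\gamma$ transversally. This gives two excursions with word $w$, one from the unstable leaves of $\gamma$ to the stable leaves of $\gamma'$, and one back. By $(*)$ and continuity, $|E-E_0|<15\eta$ along both.

Write $\hat r$ for $r$ minus its value on the circle concerned. An excursion close to one of these two goes from $(u,s,\psi,\hat r)$ to $(u^+,s^+,\psi^+,\hat r^+)$. By Step~2, $(u,s^+,c^+)$ is a $C^1$ function of $(s,c,u^+)$, with $c^+=S(c)$ when $s=u^+=0$. Transversality gives $\partial\hat r^+/\partial\psi\ne0$. Therefore
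\begin{equation}\label{eq:cross1}
\xi:=(u,\psi,s^+,\psi^+)\quad\text{is a $C^1$ function of}\quad(s,\hat r,u^+,\hat r^+)\quad\text{near }0 .
\end{equation}

Next consider passages near $\gamma$; the circle $\gamma'$ is treated in the same way. The function $f(\psi,r)-(\psi+r,r)$ vanishes on circles that accumulate on $\gamma$, so its derivatives up to order three vanish on $\gamma$. Use the variables $(\psi,\mathsf r)=(\psi,k\hat r)$ with $\mathsf r$ bounded. There $f$ differs from $(\psi+r_\gamma+\mathsf r/k,\mathsf r)$ by $O(k^{-2})$ in $C^1$. Hence $f^k$ differs from $(\psi+kr_\gamma+\mathsf r,\mathsf r)$ by $O(1/k)$ in $C^1$. By (F1), we can therefore prescribe the final angle of a passage and solve for a bounded initial value of $\mathsf r$. We obtain passages of length $k$ for which
\begin{equation}\label{eq:cross2}
(u_0,\hat r_0,s_k,\hat r_k)\quad\text{is a function of}\quad(s_0,\psi_0,u_k,\psi_k)\quad\text{of $C^1$ norm }O(1/k),
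\end{equation}
where the two angles range over any given short intervals.

Now alternate the two kinds of excursions, and join the $i$th to the next by a passage of length $k_i$. By Eqs.~\eqref{eq:cross1} and~\eqref{eq:cross2}, the matching conditions have the form $\xi_i=\Xi_i(\xi_{i-1},\xi_i,\xi_{i+1})$. For the first excursion we put $s=\hat r=0$. The map $\Xi_i$ depends only on $k_{i-1}$, $k_i$ and the parity of $i$. In $C^1$ it is within $O(1/k_0)$ of the constant that describes the reference excursion. After increasing $k_0$, these maps define a $\frac12$-contraction of a product of small balls, in the supremum norm. Its fixed point is an orbit that satisfies (i) and $|E-E_0|<17\eta$.

If two sequences agree in their first $j$ entries, then $m_i=\max_{l\le i}|\xi_l-\xi_l'|$ satisfies $m_i\le m_{i+1}/2$ for $i\le j$. This gives (ii). Here, as in Step~3, corresponding stages belong to one continuous family parametrized by a ball, so the estimate holds for the lifted angles too.
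\end{proof}

\subsection{Coupled Pendula}
In what follows, the components of $J$ and $\phi$ are indexed by $2,\dots,d$.

\begin{proposition}\label{prop:pendula}
Let $\Gamma=(\Gamma_{jl})_{2\le j,l\le d}$ be real and symmetric. Assume that all its principal minors are nonzero and that $(\Gamma^{-1})_{23}\ne0$. Then there are nonzero real numbers $\mu_j$ such that
\begin{equation}\label{eq:K}
K=\tfrac12J\cdot\Gamma J+\sum_{j=2}^d\mu_j\cos\phi_j
\end{equation}
satisfies (H1)--(H3), with $|\phi_2|$ as small as we wish on $\mathcal P$, and with $\phi_2$ making one full turn along $\mathcal Q$.
\end{proposition}

\begin{proof}
First let $\mu_3=0$. Let $\phi'$ and $\Gamma'$ be obtained by deleting the index $3$. Then $\ddot\phi'=\Gamma'(\mu_j\sin\phi_j)_{j\ne3}$, and this system conserves
\[ K'=\tfrac12\dot\phi'\cdot\Gamma'^{-1}\dot\phi'+\sum_{j\ne3}\mu_j\cos\phi_j . \]
We claim that, for suitable nonzero $\mu_j$, its origin is hyperbolic and has a homoclinic orbit $\phi^*(t)$ from $0$ to $2\pi\mathbf e_2$, along which the tangent spaces of the stable and unstable manifolds share only the flow direction.

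Take $\mu_2=(\Gamma'^{-1})_{22}\neq0$. For $d=3$ the system is the pendulum $\ddot\phi_2=\sin\phi_2$. For $d>3$, let $\Gamma''$ be the block with indices $j\ge4$. Choose a diagonal matrix $\Lambda$ such that $\Gamma''\Lambda$ has positive eigenvalues. Entries of rapidly decreasing size, with the signs of the successive pivots of $\Gamma''$, will do \cite{fisher}. For $j\ge4$ put $\mu_j=\eps^{-2}\Lambda_{jj}$ and $\phi_j=\eps^2\xi_j$. With $\mathbf a=(\Gamma_{j2})_{j\ge4}$, the equations become
\[ \ddot\phi_2=\Gamma_{22}\mu_2\sin\phi_2+\mathbf a\cdot\Lambda\xi+O(\eps^4),\qquad
\eps^2\ddot\xi=\mathbf a\,\mu_2\sin\phi_2+\Gamma''\Lambda\xi+O(\eps^4). \]
The fast variables $(\xi,\eps\dot\xi)$ have a normally hyperbolic critical manifold, and the reduced equation on it is $\ddot\phi_2=\sin\phi_2$. By Fenichel's theorem \cite{fenichel}, for small $\eps$ there is a nearby two-dimensional slow manifold, whose flow is close to the pendulum flow. The restriction of $K'/\mu_2$ is a first integral that, up to a constant, is $C^2$-close to the pendulum energy. So the separatrix persists. The stable and unstable manifolds of the origin lie in those of the slow manifold, which meet transversally along it. The claim follows.

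Fix these parameters. Let $\beta=\Gamma'^{-1}(\Gamma_{j3})_{j\ne3}$ and $\sigma=\det\Gamma/\det\Gamma'$. Note that $\beta_2=-(\Gamma^{-1})_{23}/(\Gamma^{-1})_{33}\ne0$. For any $\mu_3$, completing the square gives
\[ K=K'+\tfrac12\sigma J_3^2+\mu_3\cos\phi_3,\qquad \frac d{dt}(\phi_3-\beta\cdot\phi')=\sigma J_3,\qquad \dot K'=\mu_3(\beta\cdot\dot\phi')\sin\phi_3 . \]
For $\mu_3=0$ and $\nu>0$, the orbit $\phi'=0$, $\dot\phi_3=\nu$ has period $2\pi/\nu$ and energy $\nu^2/(2\sigma)+\mathrm{const}$. It satisfies (H1) and (H2), and these properties persist for small $\mu_3$. Its homoclinic orbits are $\phi'=\phi^*(t)$, $\phi_3=\psi+\nu t+\beta\cdot\phi^*(t)$, with $\psi\in\R$.

Using $\phi_3-\beta\cdot\phi'$ as time on the energy level, we get a periodic perturbation of an autonomous system. Melnikov's criterion \cite{palmer} states that a simple zero of the first-order change of $K'$ along the homoclinic family gives a transverse homoclinic orbit for small $\mu_3\ne0$. This change is $\mu_3$ times
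\[ \Im\Bigl(e^{i\psi}\int_\R(\beta\cdot\dot\phi^*)\,e^{i\beta\cdot\phi^*}e^{i\nu t}\,dt\Bigr). \]
The integral is the Fourier transform of an exponentially decaying function. That function is not zero, because $\int\beta\cdot\dot\phi^*=2\pi\beta_2\ne0$. The transform is analytic in $\nu$, so it is nonzero for some $\nu>0$. For this $\nu$ the zeros in $\psi$ are simple, which proves (H3). Finally, $\phi_2=O(\mu_3)$ on $\mathcal P$.
\end{proof}

\subsection{Resonances of the Network}
Call $\omega^0=(1,p_2/q_2,\dots,p_d/q_d)$ \emph{admissible} if the $q_j\ge5$ are distinct primes, each $p_j$ is a positive integer not divisible by $q_j$, and all $p_j$ are odd, except that $p_2$ is even when $n$ is odd.

A monomial $z^\alpha\bar z^\beta$ is \emph{resonant} if $(\alpha-\beta)\cdot\omega^0=0$. This means that $\alpha-\beta$ is an integer combination of the vectors $q_j\mathbf e_j-p_j\mathbf e_1$. For resonant monomials of even degree, $\alpha-\beta$ is an integer combination of
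\[ \ell_j=b_j\mathbf e_j-a_j\mathbf e_1\quad(2\le j\le d),\qquad
(a_j,b_j)=\begin{cases}(p_j,q_j),&p_j\text{ odd},\\(2p_j,2q_j),&p_j\text{ even}.\end{cases} \]

We apply the Birkhoff normal form procedure \cite{akn} up to a large degree $N$, removing only the nonresonant monomials. For $\omega$ near $\omega^0$ it gives an odd symplectic map $\Phi=\mathrm{id}+O(|z|^3)$, real analytic in $(z,\omega,Q)$, such that
\begin{equation}\label{eq:nf}
H\circ\Phi=h(I)+\sum_{j=2}^d2\operatorname{Re}\bigl(c_jz_j^{b_j}\bar z_1^{a_j}\bigr)+\text{other resonant monomials}+O(|z|^{N+1}).
\end{equation}
Here $h(I)=\omega\cdot I+\frac12I\cdot BI+\cdots$ collects the monomials that depend only on $I$. Put $\Gamma_{jl}=\ell_j\cdot B\ell_l$. For odd $n$, let $c_0$ be the coefficient of $z_2^{q_2}\bar z_1^{p_2}$ in $D\circ\Phi$. These quantities do not depend on $N$ once $N$ is large. We call $(\omega^0,Q)$ \emph{nondegenerate} if, at $\omega=\omega^0$:
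\begin{enumerate}
\item[(N1)] $\Gamma$ satisfies the hypotheses of Proposition~\ref{prop:pendula};
\item[(N2)] $c_2,\dots,c_d$ are nonzero;
\item[(N3)] if $n$ is odd, $\Im(\bar c_0^{\,2}c_2)\ne0$.
\end{enumerate}
The coefficients in (N2) and (N3) have arbitrarily high order. This is where the specific form of $\tanh$ matters.

\begin{proposition}\label{prop:odd}
Let $\omega^0$ be admissible. Then (N1) holds at $Q=\Id$. If $p_j$ is odd, then $c_j\ne0$ for some $Q$.
\end{proposition}
\begin{proof}
At $Q=\Id$, averaging the quartic term $-\frac1{12}\sum v_i^4$ gives $B=-\frac12\diag(\omega_j^2)$. Hence $\Gamma_{jl}=-\frac12a_ja_l(1+\delta_{jl})$. This matrix is negative definite, and $(\Gamma^{-1})_{23}=2/(da_2a_3)$.

At $Q=\Id$ the map $\Phi$ acts on each block separately, and the normal form is $h(I)$. Treat $z$ and $\bar z$ as independent variables. On $\{\bar z_j=0\}$ the normal form gives $\dot z_j=i\omega_jz_j$. By Proposition~\ref{prop:block}, the $j$th block of $v\circ\Phi$ equals $v^\circ(\sqrt{\omega_j/8}\,z_j)$ there, in degrees below $N$. On $\{z_j=0\}$ it is the conjugate series.

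Now let $Q$ be the rotation by an angle $t$ in the plane of $\mathbf e_1$ and $\mathbf e_{2j-1}$. Up to degree $N$, the derivative of $H\circ\Phi$ at $t=0$ is
\[ (v_1\tanh v_{2j-1}-v_{2j-1}\tanh v_1)\circ\Phi+\{h,\chi\} \]
for some power series $\chi$. The monomial $z_j^{q_j}\bar z_1^{p_j}$ is resonant and is not divisible by any $I_l$, so it does not occur in $\{h,\chi\}$. By Proposition~\ref{prop:block}, $dc_j/dt$ is a nonzero multiple of
\[ \frac{(-1)^{(q_j-1)/2}}{p_j}-\frac{(-1)^{(p_j-1)/2}}{q_j}\ne0.\qedhere \]
\end{proof}

\begin{proposition}\label{prop:even}
Let $n$ be odd. The admissible vectors for which (N3) holds for some $Q$ are dense in $\{1\}\times(0,\infty)^{d-1}$.
\end{proposition}
\begin{proof}
Write $p=p_2$ and $q=q_2$. We express $c_0$ and $c_2$ as rational functions of $\omega_3$, and show that $\Im(\bar c_0^{\,2}c_2)$ has a pole.

\smallskip
\emph{Step 1: a recursion.} Restrict $v\circ\Phi$ to the complex plane on which $z_2=X/\sqrt{\omega_2}$, $\bar z_1=Y$ and all the other variables vanish. This gives an odd series
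\[ \Psi=\sum\Psi_{\alpha\beta}X^\alpha Y^\beta=XU_2+Y\bar U_1+\cdots,\qquad G:=\tanh\Psi-\Psi=\sum G_{\alpha\beta}X^\alpha Y^\beta . \]
The coefficient $G_{\alpha\beta}$ involves only the coefficients of $\Psi$ at proper divisors of $X^\alpha Y^\beta$. By the description of the resonances, the vector field of Eq.~\eqref{eq:nf} on this plane has no nonlinear terms of degree below $2(p+q)-1$. Comparing coefficients in Eq.~\eqref{eq:v}, we find for odd degrees $3\le\alpha+\beta\le2(p+q)-3$ that
\begin{equation}\label{eq:rec}
\Psi_{\alpha\beta}=P(\alpha\omega_2-\beta)\,G_{\alpha\beta},\qquad
P(\nu)=\sum_{l=1}^d\Bigl(\frac{\omega_l}{\nu-\omega_l}U_l\bar U_l^\top-\frac{\omega_l}{\nu+\omega_l}\bar U_lU_l^\top\Bigr).
\end{equation}
No denominator vanishes, again by the description of the resonances.

At the monomial $X^{2q-1}Y^{2p}$, the term $-2iq\,c_2z_2^{2q-1}\bar z_1^{2p}$ of $\dot{\bar z}_2$ also contributes. Taking the product with $U_2$ cancels $\Psi_{2q-1,2p}$ and gives the first formula below. The second follows from $Q_n\cdot\Psi=0$.
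\begin{equation}\label{eq:c}
c_2=\frac{\omega_2^q}{2q}\,U_2\cdot G_{2q-1,2p},\qquad c_0=\omega_2^{q/2}\,Q_n\cdot G_{q,p}.
\end{equation}
We only use matrices $Q$ that fix $\mathbf e_7,\dots,\mathbf e_{n-1}$. Then $\omega_4,\dots,\omega_d$ play no role, and Eqs.~\eqref{eq:rec} and~\eqref{eq:c} define rational functions of $\omega_3$.

\smallskip
\emph{Step 2: the pole.} Let $\omega_*=(2q-1)\omega_2$. Among the divisors of $X^{2q-1}Y^{2p}$, only $X^{2q-1}$ and $XY^{2p}$ have $\alpha\omega_2-\beta=\pm\omega_*$. So the terms of Eq.~\eqref{eq:rec} that are singular at $\omega_3=\omega_*$ add up to $\tau F$, where
\[ \tau=\frac{\omega_3}{\omega_*-\omega_3},\qquad F=U_3(\bar U_3\cdot G_{2q-1,0})X^{2q-1}+\bar U_3(U_3\cdot G_{1,2p})XY^{2p}. \]
Write the recursion as $\Psi=XU_2+Y\bar U_1+\mathbf PG+\tau F$, and regard $\tau$ as an independent parameter. Neither $F$ nor $c_0$ depends on $\tau$. The coefficient $c_2$ is affine in $\tau$, since no product of two of the singular monomials divides $X^{2q-1}Y^{2p}$.

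At $\tau=0$, let $\Sigma$ be the diagonal matrix $\tanh'(\Psi)-\Id$, and put $\Psi^\tau=\partial_\tau\Psi$ and $\Psi^X=X\partial_X\Psi$. Then
\[ \Psi^\tau=F+\mathbf P\Sigma\Psi^\tau,\qquad \Psi^X=XU_2+\mathbf P\Sigma\Psi^X . \]
For two vector series, let $\langle\cdot,\cdot\rangle$ be the coefficient of $X^{2q}Y^{2p}$ in their dot product. The operator $\mathbf P$ is symmetric for this pairing, because $P(\nu)^\top=P(-\nu)$. Hence
\begin{align*}
\partial_\tau(U_2\cdot G_{2q-1,2p})&=\langle\Psi^X-\mathbf P\Sigma\Psi^X,\Sigma\Psi^\tau\rangle=\langle\Sigma\Psi^X,F\rangle\\
&=\langle X\partial_XG,F\rangle=2q\,(\bar U_3\cdot G_{2q-1,0})(U_3\cdot G_{1,2p}).
\end{align*}
Only monomials covered by the recursion occur here, because $\Sigma\Psi^X$ and $\Sigma\Psi^\tau$ are divisible by $X$ and start in degree at least three. Consequently $\Im(\bar c_0^{\,2}c_2)$ has a pole at $\omega_*$ provided that, at $\omega_3=\omega_*$,
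\begin{equation}\label{eq:res}
\Im\Bigl[\,\overline{(Q_n\cdot G_{q,p})}^{\,2}\,(\bar U_3\cdot G_{2q-1,0})\,(U_3\cdot G_{1,2p})\Bigr]\ne0 .
\end{equation}

\smallskip
\emph{Step 3: reduction to four neurons.} For $Q^0=\diag(Q',\Id)$ with $Q'\in SO(4)$, the series $\Psi$ and $G$ take values in $\C^4$. Suppose that, for some such $Q^0$,
\begin{equation}\label{eq:four}
G_{q,p}\ne0,\qquad\text{and}\qquad \overline{G_{2q-1,0}},\ G_{1,2p}\ \text{ are linearly independent.}
\end{equation}
Take $Q=e^{tZ}Q^0$, with $Z$ real and skew-symmetric, coupling $\mathbf e_5,\mathbf e_6,\mathbf e_n$ to the first four coordinates. The initial velocities $\mathbf a\in\C^4$ of $U_3$ and $\mathbf b\in\R^4$ of $Q_n$ can be chosen freely. The components beyond the fourth are $O(t)$ in the relevant coefficients of $\Psi$, and so $O(t^3)$ in those of $G$. The bracket in Eq.~\eqref{eq:res} is therefore
\[ t^4\,\overline{(\mathbf b\cdot G_{q,p})}^{\,2}\,(\bar{\mathbf a}\cdot G_{2q-1,0})(\mathbf a\cdot G_{1,2p})+O(t^5), \]
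with $G$ evaluated at $Q^0$. By Eq.~\eqref{eq:four}, the coefficient of $t^4$ can be made any complex number. So Eq.~\eqref{eq:res} holds for some $Q$.

\smallskip
\emph{Step 4: two weakly coupled blocks.} We prove Eq.~\eqref{eq:four} for infinitely many even $p$ and all primes $q\geq5$ not dividing $p$. By analyticity on $SO(4)$, the two conditions can be checked at different $Q'$.

At $Q'=\Id$, the two blocks of $\Psi$ are $\bar v^\circ(\zeta)$ and $v^\circ(X/\sqrt8)$, where $\zeta=Y/\sqrt8$ and the bar conjugates the coefficients. Let $Q'=e^{tZ}$ with $Z$ skew-symmetric and block off-diagonal. The derivative of the upper right block of $A$ is $\omega_2Z_{12}A_0-A_0Z_{12}$. It can be any real $2\times2$ matrix, since $\omega_2\ne1$. For $\alpha\in\{1,q\}$, let $\xi(\zeta)=\sum\xi_m\zeta^m$ be the first block of the coefficient of $X^\alpha$ in $\partial_t\Psi|_{t=0}$. It is even in $\zeta$, and in the degrees that we need it solves
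\begin{equation}\label{eq:lin}
i(\alpha\omega_2-\zeta\partial_\zeta)\xi=A_0\mathcal R\,\xi+\mathbf f .
\end{equation}
By Proposition~\ref{prop:block}, $\mathbf f$ is the above real matrix applied to a nonzero multiple of $(1,\pm i)$. So $\mathbf f$ can be any vector of $\C^2$. The corresponding part of $\partial_tG$ is $(\mathcal R-\Id)\xi$.

Take $\alpha=1$, and choose $\mathbf f$ so that $\xi_0=(1,0)$. For even $m\ge2$,
\[ \xi_m=q\,\bigl(i(p-mq)-qA_0\bigr)^{-1}A_0\,[(\mathcal R-\Id)\xi]_m . \]
The matrix being inverted has determinant $q^2-(p-mq)^2$, which is prime to $q$, and $\mathcal R$ has integer coefficients. In the ring of Gaussian rationals with denominator prime to $q$, induction gives $\xi_m\equiv0\pmod q$. Hence
\[ [(\mathcal R-\Id)\xi]_{2p}\equiv(4p,0)\not\equiv0\pmod q . \]
Thus $G_{1,2p}$ vanishes at $t=0$, and $G_{1,2p}/t$ tends to a vector whose first block is nonzero. By Proposition~\ref{prop:block}, $G_{2q-1,0}$ tends to a nonzero vector whose first block is zero. This proves the independence.

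Take $\alpha=q$, so that $\alpha\omega_2=p$. Let $\eta=\sum\eta_m\zeta^m$ be the unique even series with
\[ -i\zeta\partial_\zeta\eta=A_0\mathcal R\,\eta+\mathbf e_1 . \]
It does not depend on $p$ or $q$. It is not constant, since $\varrho$ is not. It is not a polynomial of degree $m\ge2$ either, since $\mathcal R\to\Id$ as $\zeta\to\infty$ would force $(im+A_0)\eta_m=0$. So $\eta_p\ne0$ for infinitely many even $p$. As $A_0\mathcal R$ has zero trace, Eq.~\eqref{eq:lin} gives
\[ i(p-\zeta\partial_\zeta)\det(\xi,\eta)=\det(\mathbf f,\eta)+\det(\xi,\mathbf e_1). \]
The coefficient of $\zeta^p$ reads $\det(\xi_p,\mathbf e_1)=-\det(\mathbf f,\eta_p)$. If $\eta_p\ne0$, we can therefore choose $\mathbf f$ with $\xi_p\ne0$. Since $P(0)=-\Id$ on $\C^4$, we get $G_{q,p}=-\Psi_{q,p}\ne0$ for small $t\ne0$.

\smallskip
\emph{Step 5: density.} By the prime number theorem, the ratios $p/q$ with $p$ in any infinite set and $q\nmid p$ prime are dense in $(0,\infty)$. For each ratio from Step~4 we have found $Q$ such that $\Im(\bar c_0^{\,2}c_2)$ is a nonzero rational function of $\omega_3$. We choose $p_3/q_3$ outside its finitely many zeros, and the other admissible frequencies freely.
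\end{proof}

\begin{corollary}\label{cor:dense}
The positive multiples of the matrices $A(\omega^0,Q)$, with $(\omega^0,Q)$ nondegenerate, are dense among skew-symmetric matrices.
\end{corollary}
\begin{proof}
For fixed $\omega^0$, conditions (N1)--(N3) require finitely many real analytic functions on $O(n)$ to be nonzero. Changing the sign of a row of $Q$ leaves $H$ and $D$ unchanged as functions of $z$, and exchanges the two components of $O(n)$. By Propositions~\ref{prop:odd} and~\ref{prop:even}, for a dense set of $\omega^0$ none of these functions vanishes identically on either component.
\end{proof}

\subsection{From the Network to the Pendula}
Fix a nondegenerate pair $(\omega^0,Q)$. In this subsection $\Gamma$ and $c_j$ denote the values at $\omega^0$.

\begin{proposition}\label{prop:scale}
Let $\mu_2,\dots,\mu_d$ be nonzero reals and let $r_0$ be given. Along a sequence $\eps\to0$ there are $\omega(\eps)\to\omega^0$ and coordinates $(J,\phi,E,\theta)$, covering a region that shrinks to $v=0$, with the following properties. In the time $\eps t$, Eq.~\eqref{eq:v} for $A(\omega(\eps),Q)$ has the Hamiltonian~\eqref{eq:ext}, with $K$ as in Eq.~\eqref{eq:K} and $R\to0$ in $C^{r_0}$ on compact sets. If $n$ is odd, there is also a bounded smooth function $W$ of $v$ such that
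\begin{equation}\label{eq:drift}
D-\frac{dW}{dt}=\eps\bigl(\kappa_0\cos(\phi_2/2+\varsigma)+o(1)\bigr).
\end{equation}
Here the angles are lifted to $\R$, $\kappa_0>0$, and $2\varsigma\equiv\arg(c_0^2\bar c_2)\not\equiv0\pmod\pi$.
\end{proposition}

\begin{proof}
Choose $w_1>0$ with $a_jw_1<1/2$ for all $j$, and put $w_j=(2-a_jw_1)/b_j$ for $j\ge2$. Then every $w_j$ is less than $1/2$, and $b_jw_j>3/2$ for $j\ge2$. Give $z_j$ and $\bar z_j$ the weight $w_j$. The monomials $z_j^{b_j}\bar z_1^{a_j}$ and their conjugates have weight $2$. A monomial with $\alpha-\beta=\sum m_j\ell_j$ has weight at least $\frac32\sum|m_j|$. So all the ``other resonant monomials'' in Eq.~\eqref{eq:nf} have weight greater than $2$.

Define $\rho_1=1$ and $\rho_j>0$ by $2|c_j|\rho_j^{b_j}=|\mu_j|$, and put $I_j^*=\rho_j^2\eps^{2w_j}$. By the implicit function theorem there is $\omega(\eps)\to\omega^0$ for which $\nabla h(I^*)=\omega^0$. The vectors $\ell_2,\dots,\ell_d$ form a basis of the kernel of $\ell\mapsto\ell\cdot\omega^0$ on the lattice of integer vectors with even coordinate sum. Complete them to a basis of this lattice by $\ell_1$, with $\Omega=\ell_1\cdot\omega^0>0$. Put
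\[ I=I^*+\eps\sum_{j\ge2}J_j\ell_j+\eps^2E\,\frac{\ell_1}{\Omega},\qquad
\phi_j=\ell_j\cdot\vartheta+\arg\frac{c_j}{\mu_j},\qquad \theta=\eps\,\frac{\ell_1\cdot\vartheta}{\Omega}. \]
Then $dI\wedge d\vartheta=\eps(dJ\wedge d\phi+dE\wedge d\theta)$. In the time $\eps t$, the Hamiltonian is $\mathcal H=\eps^{-2}(H\circ\Phi-h(I^*))$. Since $H\circ\Phi$ is even, $\mathcal H$ has period $2\pi$ in each $\phi_j$ and period $2\pi\eps/\Omega$ in $\theta$. We take $\eps$ such that $\Omega/(2\pi\eps)$ is an integer.

Taylor's formula gives $\eps^{-2}(h(I)-h(I^*))\to E+\frac12J\cdot\Gamma J$. We have $I_j/I_j^*\to1$ with all derivatives, because $2w_j<1$. So the monomials of weight $2$ contribute $\sum\mu_j\cos\phi_j$ in the limit, and those of larger weight contribute nothing. The last term of Eq.~\eqref{eq:nf} contributes $O(\eps^{(N+1)\min w_j-2-r_0})$ in $C^{r_0}$, which tends to zero if $N$ was chosen large.

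Let $n$ be odd. The Poisson bracket of a resonant and a nonresonant monomial contains only nonresonant monomials. Solving degree by degree, we therefore find a polynomial $W$ in $z,\bar z$ whose time derivative is the nonresonant part of $D\circ\Phi$, up to $O(|z|^N)$. The resonant part has odd degree. Its monomials have $\alpha-\beta=m_2\ell_2/2+\sum_{j\ge3}m_j\ell_j$ with $m_2$ odd. Among them, $z_2^{q_2}\bar z_1^{p_2}$ and its conjugate have weight $1$, and all others have larger weight. This proves Eq.~\eqref{eq:drift} with $\kappa_0=2|c_0|\rho_2^{q_2}$ and $\varsigma=\arg c_0-\frac12\arg(c_2/\mu_2)$. The last assertion is (N3).
\end{proof}

\section{Perpetual Generation}\label{sec:gen}
It remains to choose an itinerary that follows a given signal. The point is that the errors, both in the output and in the timing, must not accumulate.

\begin{proposition}\label{prop:track}
Suppose that to each $\sigma\in\{-1,1\}^{\mathbb N}$ correspond a function $Y_\sigma$ on $[0,\infty)$ with $Y_\sigma(0)=0$, and times $0=t_0<t_1(\sigma)<t_2(\sigma)<\cdots$. Assume that for some $M\ge1$:
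\begin{enumerate}
\item[(i)] $Y_\sigma$ is $M$-Lipschitz and $t_j-t_{j-1}\le M$;
\item[(ii)] $\sigma_j\bigl(Y_\sigma(t_j)-Y_\sigma(t_{j-1})\bigr)\ge1/M$;
\item[(iii)] changing the symbols after the $j$th changes $t_j$ and $Y_\sigma(t_j)$ by at most $M$.
\end{enumerate}
Then there are $\kappa,L_0>0$ such that every $\kappa$-Lipschitz $Y^*$ with $Y^*(0)=0$ is within uniform distance $L_0$ of some $Y_\sigma$.
\end{proposition}
\begin{proof}
Take $\kappa=1/(2M^2)$ and put $e_j=Y_\sigma(t_j)-Y^*(t_j)$. Then $0<\sigma_j(e_j-e_{j-1})\le2M^2$, and the symbols after the $j$th change $e_j$ by at most $2M$. Given $\sigma_1,\dots,\sigma_j$, compute $e_j$ with all later symbols equal to $1$. Put $\sigma_{j+1}=-1$ if the result is positive, and $\sigma_{j+1}=1$ otherwise. For the resulting sequence, $e_{j+1}-e_j$ has sign opposite to $e_j$ whenever $|e_j|>2M$. Hence $|e_j|\le2M+2M^2$ for all $j$. By (i) and (ii), $t_j\to\infty$, and the error between consecutive times $t_j$ is bounded as well.
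\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set of matrices with the stated properties is invariant under multiplication by positive constants. We show that its interior is dense. By Corollary~\ref{cor:dense}, it suffices to find interior points arbitrarily close to $A(\omega^0,Q)$ for each nondegenerate pair.

Choose the $\mu_j$ by Proposition~\ref{prop:pendula}, and $\mathcal U$, so that $|\phi_2|<1$ on $\mathcal U$. For odd $n$ we also require $\cos(\phi_2/2+\varsigma)$ to be bounded away from zero on $\mathcal U$. This is possible because the distance from $\varsigma$ to $\frac\pi2\Z$ is positive and does not depend on the $\mu_j$. Fix a small $\eps$ in Proposition~\ref{prop:scale}. Then Theorem~\ref{thm:persist} applies, the right side of Eq.~\eqref{eq:drift} is bounded away from zero on $\mathcal U$ with the sign of the cosine, and the level of $H$ concerned lies in $\{|v|<\delta\}$.

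These conditions are open in $(\omega,Q)$. Since the eigenvalues are simple, they hold for all skew-symmetric $A$ near $A(\omega(\eps),Q)$. Fix such an $A$ and consider the orbits of Theorem~\ref{thm:persist}. All constants may now depend on $A$.

We will use only two passage lengths, $k_0$ and a large $k_*$. The duration of a stage, and the integral over it of a smooth function of $v$, are then Lipschitz functions of its lifted starting point. Summing the geometric series in Theorem~\ref{thm:persist}(ii) gives hypothesis (iii) of Proposition~\ref{prop:track} for any such integral. Hypothesis (i) is clear, so only (ii) has to be checked below.

\runin{Linear readout} Let $n$ be odd and $Y(t)=\int_0^tD(v)$. In the final passage of stage $i$, the lifted angle $\phi_2$ stays near $2\pi bi$. Since $b$ is odd, the cosine in Eq.~\eqref{eq:drift} changes sign from one stage to the next. Hence, for a fixed choice of sign and constants $M_1,M_2>0$, the increment $\Delta_iY$ over stage $i$ satisfies
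\[ M_1k_i-M_2\le\pm(-1)^i\Delta_iY\le M_2k_i . \]
Group the stages in pairs, with lengths $(k_0,k_*)$ or $(k_*,k_0)$. For large $k_*$, one choice increases $Y$ by at least $1$ and the other decreases it by at least $1$. So Proposition~\ref{prop:track} applies.

Given $y^*$ and $g$, apply it to $Y^*(t)=\kappa g\,(y^*(t/g)-y^*(0))$, and let $v(t)$ be the resulting orbit. Choose $x(0)$ with $Ax(0)=v(0)$ and $Q_n\cdot x(0)=\kappa g\,y^*(0)$. By Eq.~\eqref{eq:D}, the solution with gain $1$ satisfies $|Q_n\cdot x(t)-\kappa g\,y^*(t/g)|\le L_0$. The solution $x(gt)/g$ then proves (a), with $C=Q_n^\top/\kappa$ and $L=L_0/\kappa$.

\runin{Polynomial readout} Let $n\ge6$ be arbitrary. Take a smooth $2\pi$-periodic function $\chi_0\ge0$ of $\phi_2$ that vanishes for $|\phi_2|\le1$ and is positive at $\pi$. It is a function of $v$ on the region visited by our orbits, and we extend it smoothly to $V$. Its integral over a stage lies between two positive constants, whereas the duration of stage $i$ is comparable to $k_i$. Let $\chi$ be $\chi_0$ minus a small positive constant. The integral of $\chi$ is uniformly positive over stages with $k_i=k_0$, and uniformly negative over stages with $k_i=k_*$ if $k_*$ is large. By Proposition~\ref{prop:track}, with new constants $\kappa$ and $L_0$, for every measurable $a\colon[0,\infty)\to[-1,1]$ there is an orbit with
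\begin{equation}\label{eq:weak}
\Bigl|\int_0^t\bigl(\chi(v(\tau))-\kappa a(\tau)\bigr)d\tau\Bigr|\le L_0\qquad\text{for all }t\ge0 .
\end{equation}
Let $\varphi_\tau$ be the flow of Eq.~\eqref{eq:v}, let $T=\sqrt g$, and define
\[ a(t)=\frac1{3m}\sum_{j=1}^m\bigl(2+y_j^*(t/g)\bigr)\cos\frac{2\pi jt}T,\qquad
F_j(v)=\frac{6m}{\kappa T}\Bigl|\int_0^T\chi(\varphi_\tau v)\,e^{-2\pi ij\tau/T}d\tau\Bigr|-2 . \]
Evaluate $F_j$ at $v(t)$. By Eq.~\eqref{eq:weak} and integration by parts, replacing $\chi$ by $\kappa a(t+\tau)$ changes the integral by $O(1)$. Freezing $y^*$ at $t/g$ changes it by $O(T^2/g)=O(1)$. The remaining integral has modulus $\kappa T(2+y_j^*(t/g))/(6m)$. Hence $F_j(v(t))=y_j^*(t/g)+O(g^{-1/2})$, uniformly in $t$ and $y^*$.

The map $F=(F_1,\dots,F_m)$ is continuous and does not depend on $y^*$. Approximate it within $g^{-1/2}$ by a polynomial map on the compact level of $H$, and let $\Pi_g(x)$ be this polynomial evaluated at $gAx$. Along the solution with gain $g$ we have $gAx(t)=v(gt)$. This proves (b).

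\runin{Entropy} Take $T=3L_0/\kappa$, and let $a$ equal an arbitrary sign $\sigma_j$ on $[jT,(j+1)T)$. By Eq.~\eqref{eq:weak}, the continuous function $v\mapsto\int_0^T\chi(\varphi_\tau v)\,d\tau$ has sign $\sigma_j$ and modulus at least $L_0$ at $v(jT)$. So, for every $j$, the map $\varphi_T$ has $2^j$ orbits of length $j$ on the compact level that are pairwise separated by a fixed distance. This proves (c).
\end{proof}

\begin{remark}
The rate in (a) is optimal. Every output $y=Cx$ satisfies $|\ddot y|\le Mg$ with $M=\sqrt n\,|C|\,\|A\|$. Comparing second differences of step $1/(Mg)$ at the corner of $y^*(t)=|t-1/(Mg)|$ shows that the error is at least $1/(4Mg)$. The parity assumption in (a) is also necessary. For even $n$ the generic matrix is invertible, so all trajectories are bounded and $y^*(t)=t$ cannot be followed.
\end{remark}

\begin{remark}
By the variational principle and Ruelle's inequality, (c) gives trajectories with a positive Lyapunov exponent. Along them the derivative of the state with respect to the initial state grows exponentially. Generic skew-symmetric weights therefore do not exclude exploding gradients, even in continuous time and at small amplitude.
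\end{remark}

\section{Conclusions}
Linear and block-diagonal skew-symmetric networks generate only quasi-periodic signals. A generic skew-symmetric tanh network with at least six neurons generates all bounded Lipschitz signals for all time, with an accuracy set by one scalar gain. With an odd number of neurons, a fixed linear readout gives all scalar Lipschitz signals, bounded or not.

The result has limits. It concerns the exact continuous-time flow, the signal is stored in the initial state with infinite precision, and we do not estimate the constants. The set of weights is open and dense, but we do not prove that it has full measure. For $n\le3$ every solution of Eq.~\eqref{eq:v} is periodic or constant, so (a) and (c) fail. The cases $n=4$ and $n=5$ remain open, because there the resonant limit is a single, integrable pendulum.

\end{document}
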